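# Generic Second-Order Convergence of Newton's Method without Nonsingularity and Its Application to Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorems for Newton's method on inverse eigenvalue problems (IEPs) with multiple eigenvalues assume that a generalized Jacobian is nonsingular, or that the inverse Jacobians stay bounded along the iteration. We show that the first assumption fails at an isolated solution whenever the usual noncrossing rule holds. We also show that, for a set of problems of positive measure, the second assumption and Q-quadratic convergence both fail from a positive fraction of nearby starting points. Nevertheless, for almost every IEP with a prescribed solution, the unmodified method converges with Q-order two, and R-quadratically, from a set of starting points of density one. This is proved for polynomial families of degree at least two with arbitrary multiplicities, and for affine families of size $n$ whose multiplicity pattern has codimension at most $n-4$. The same conclusion holds at a zero of any strongly semismooth semialgebraic map, after almost every perturbation of degree at most two that keeps the zero fixed.

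**Keywords:** Newton's method, strong semismoothness, singular generalized Jacobians, inverse eigenvalue problems, multiple eigenvalues, semialgebraic sets

**AMS subject classifications:** 65F18, 65H10, 49J52, 14P10

## 1 Introduction

The local theory of Newton's method for nonsmooth equations rests on two hypotheses, semismoothness and nonsingularity [14]. Sun and Sun [16] proved that the eigenvalues of a symmetric matrix satisfy the first in its strong form. This paper is about the second.

Let $\mathcal S$ be the space of real symmetric matrices of size $n\ge2$, let $A:\mathbb R^n\to\mathcal S$ be continuously differentiable, and let $\lambda_1^*\ge\dots\ge\lambda_n^*$. The inverse eigenvalue problem (IEP) asks for a zero $x^*$ of
$$F(x)=\big(\lambda_i(A(x))-\lambda_i^*\big)_{i=1}^n, \tag{1}$$
where eigenvalues are listed in decreasing order. The map $F$ is continuously differentiable on the set $S$ where $A(x)$ has distinct eigenvalues. The basic algorithm is Newton's method,
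$$x^{k+1}=N(x^k):=x^k-F'(x^k)^{-1}F(x^k). \tag{2}$$

When some of the $\lambda_i^*$ coincide, the method was analyzed by Nocedal and Overton [12], by Friedland, Nocedal and Overton [9], and by Sun and Sun [16]. All of these proofs need $\|F'(x^k)^{-1}\|$ to remain bounded. So does the answer given in [16, Theorem 5.7] to a conjecture of Dai and Lancaster [7] on generalized IEPs. To replace this condition on the iterates by a condition on the problem, Sun and Sun assumed that a *relative generalized Jacobian* at $x^*$ is nonsingular. Later work, such as [15], adopted their assumption.

The difficulty is visible in the example
$$A(x)=\begin{bmatrix}2x_1&x_2\\x_2&0\end{bmatrix},\qquad \lambda^*=0,\qquad F(x)=\begin{bmatrix}x_1+\|x\|\\x_1-\|x\|\end{bmatrix}.$$
Here $S=\mathbb R^2\setminus\{0\}$, yet $\det F'(x)=-2x_2/\|x\|$ vanishes on a line through the solution. We shall see that such singular points are the rule. In this example one step from any other point solves the problem. In general, however, infinitely many iterates must keep clear of the singular set, and nothing in (2) makes them do so. Does the method converge anyway? We use the following notion.

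**Definition 1.1** Newton's method *converges densely with order two* at a zero $x^*$ of $F:\mathbb R^d\to\mathbb R^d$ if for every $\eta\in(0,1/20)$ there is $\kappa>0$ with the following property. As $\varepsilon\to0$, every $x^0$ with $\|x^0-x^*\|\le\varepsilon$, outside a set of measure $O(\varepsilon^{d+\kappa})$, generates a well-defined sequence (2) with
$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|^{\,2-\eta\,(0.975)^k},\qquad k=0,1,\dots. \tag{3}$$

"Well defined" means that $F$ is $C^1$ near each $x^k$ and $F'(x^k)$ is invertible. Inequality (3) gives Q-order at least two. It also gives the R-quadratic bound $\|x^k-x^*\|\le\|x^0-x^*\|^{(1-20\eta)2^k}$.

Let $n_1,\dots,n_l$ be the multiplicities in $\lambda^*$, and put
$$s=\sum_{p=1}^l\frac{n_p(n_p-1)}2,\qquad \nu=s+n-l. \tag{4}$$
The matrices with this multiplicity pattern have codimension $\nu$ in $\mathcal S$ [17]. A generic family with $n$ parameters therefore exhibits only patterns with $\nu\le n$.

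In the following results the solution $x^*$ and the matrix $A(x^*)$ are held fixed, so genericity does not remove the multiple eigenvalues.

- If $\nu\le n-4$, Newton's method converges densely with order two for almost every affine $A$ (Theorem 5.5). For almost every polynomial $A$ of a given degree at least two, it does so for all multiplicities (Theorem 5.2).
- The same is true at a zero of any strongly semismooth semialgebraic map, after adding almost any polynomial map of degree at most two that vanishes there (Theorem 4.4).
- Some starting points must be excluded. Under the noncrossing rule, the relative generalized Jacobian at an isolated solution with a multiple eigenvalue always contains a singular matrix (Theorem 3.1).
- Order two cannot be improved to Q-quadratic convergence, already for affine problems with two double eigenvalues (Theorem 5.6).

Earlier work obtains fast convergence at multiple eigenvalues or at degenerate semismooth zeros by using other algorithms; see [1, 6, 8, 9]. For the unmodified method, the closest result in spirit is Griewank's theorem [10] on starlike domains of convergence at singular zeros of smooth maps, where the rate is linear.

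Our proof bounds the speed at which the directions of $x^k-x^*$ can return to the singular set. Controlling returns to a critical set by excluding parameters is an idea from one-dimensional dynamics [3]. Bounding the variation of a function by counting points in its level sets is standard in tame geometry [18].

Section 2 collects background, and Section 3 proves the singularity theorem. Section 4 establishes a convergence criterion and applies it to strongly semismooth equations. Section 5 treats IEPs, and Section 6 lists what remains open.

We use the following notation.

- $\mathbb S$ is the unit sphere of $\mathbb R^d$, with $d\ge2$, and $\sigma_{\min}$ is the least singular value.
- $\operatorname{diag}X$ is the diagonal of a matrix, and $\operatorname{Diag}w$ is the diagonal matrix with diagonal $w$.
- "Almost every" refers to Lebesgue measure. The data satisfying Definition 1.1 form a Borel set in each family below, so Fubini's theorem applies.
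- The letters $c,c',C$ denote positive constants, which may change from line to line.

## 2 Some Basic Facts

### 2.1 Semismooth Functions

A locally Lipschitz map $F$ is *strongly semismooth* at $0$ if it is directionally differentiable there and
$$F(x)-F(0)-Vx=O(\|x\|^2) \tag{5}$$
uniformly over $V$ in Clarke's generalized Jacobian $\partial F(x)$. For the map (1), the relative generalized Jacobian $\partial_B|_SF(x^*)$ of [16] consists of the limits of $F'(x)$ as $x\to x^*$ in $S$. It is contained in each of the sets $\partial F(x^*)$, $\partial_BF(x^*)$ and $\partial_QF(x^*)$ used in that paper.

### 2.2 Semialgebraic Sets

We need the following facts. For (S1)–(S3), see [5, 18].

**(S1)** Projections, limits, derivatives and infima preserve semialgebraicity. A semialgebraic function is defined and $C^1$ near almost every point of its domain. A semialgebraic set with empty interior is null, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$.

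**(S2)** Consider a semialgebraic system in data $a$ and auxiliary variables ranging over a set of dimension $e$. Suppose that, for each value of the auxiliary variables, the solutions $a$ form a set of codimension greater than $e$. Then the system has no solution for almost every $a$.

**(S3)** A positive semialgebraic function of $u>0$ lies between $u^C$ and $u^{-C}$ for small $u$. If a semialgebraic function $\varphi$ is positive almost everywhere on $\mathbb S$, then $\{\varphi<u\}$ has measure $O(u^\kappa)$ for some $\kappa>0$.

**(S4)** A set described by $O(k)$ polynomials of bounded degree in $O(k)$ variables has at most $e^{Ck^2}$ connected components [2].

**(S5)** Let $\varphi(r,\theta)$ be bounded, continuous and semialgebraic for small $r>0$ and $\theta\in\mathbb S$. There are an integer $q$ and a closed semialgebraic null set $\Sigma_0$ such that $\varphi(\tau^q,\theta)$ extends analytically across $\tau=0$ near each $\theta\notin\Sigma_0$. This is Puiseux's theorem with parameters; see [13].

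**(S6)** A compact semialgebraic set is the image, under an analytic map, of a compact analytic manifold of the same dimension [4, Theorem 0.1].

**Lemma 2.1** *Let $X$ be a compact manifold of dimension $d-1$, and let $\pi:X\to\mathbb S$ and $J:X\to\mathbb R^{d\times d}$ be smooth. Suppose that $J$ is transversal to the manifold of matrices of each fixed rank. Then $\Sigma_1=\pi(\{\det J=0\})$ is closed and null, and*
$$\sigma_{\min}(J(p))\ge c\min\{1,\operatorname{dist}(\pi(p),\Sigma_1)\},\qquad p\in X.$$

**Proof.** The set $\{\det J=0\}$ is compact and is a finite union of manifolds of dimension at most $d-2$. This gives the first assertion.

Near a point of corank $j\ge1$, take the Schur complement $J_0$ of an invertible submatrix of order $d-j$. Transversality says that $J_0$ is a submersion into $\mathbb R^{j\times j}$. Moreover, $\sigma_{\min}(J)$ is comparable to $\sigma_{\min}(J_0)$, which is the distance from $J_0$ to the singular matrices. Hence each nearby $p$ is within $C\sigma_{\min}(J(p))$ of $\{\det J=0\}$. Compactness and the Lipschitz continuity of $\pi$ finish the proof. $\square$

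## 3 Singularity of the Relative Generalized Jacobian

We say that the *noncrossing rule* holds at $x^*$ if, for every small open ball $\mathcal B$ about $x^*$, the set $S\cap\mathcal B$ is connected and has full measure in $\mathcal B$.

Matrices with a multiple eigenvalue have codimension two. So for polynomial $A$ with $A(x^*)$ fixed, the complement of $S$ has codimension at least two for almost every linear part, and the rule holds. The solution is also isolated for almost every linear part; see (12) below.

**Theorem 3.1** *Let $x^*$ be an isolated zero of (1) at which the noncrossing rule holds, and suppose that $\lambda_i^*=\lambda_{i+1}^*$ for some $i$. Then $F'(x)$ is singular at points of $S$ arbitrarily close to $x^*$. In particular, $\partial_B|_SF(x^*)$ contains a singular matrix.*

**Proof.** Suppose that $\det F'\ne0$ on $S\cap\mathcal B$ for a small ball $\mathcal B$ with $0\notin F(\partial\mathcal B)$. By connectedness the determinant has constant sign. The Brouwer degree $\deg(F,\mathcal B,y)$ is constant for $y$ in a ball $\mathcal V$ about $0$. It equals zero, because $F$ takes no value with $y_i<y_{i+1}$.

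The set $F(S\cap\mathcal B)\cap\mathcal V$ is nonempty and open. The set $F(\mathcal B\setminus S)$ is null, since $F$ is Lipschitz. Choose $y$ in the first set but not the second. It has a preimage, and all its preimages are regular with the same sign of determinant. Thus the degree is nonzero, a contradiction. The last assertion follows because $F'$ is bounded. $\square$

The hypotheses of [16, Theorems 5.3 and 5.4] therefore fail for almost every problem with a multiple eigenvalue.

## 4 Convergence without Nonsingularity

### 4.1 A Convergence Criterion

Let $F(x,a)\in\mathbb R^d$ be semialgebraic in $x\in\mathbb R^d$ and a parameter $a\in\mathbb R^p$, with $F(0,a)=0$. Let $\Sigma\subset\mathbb S$ be a closed semialgebraic null set, independent of $a$. Put
$$\Omega=\mathbb S\setminus\Sigma,\qquad \delta(\theta)=\min\{1,\operatorname{dist}(\theta,\Sigma)\}.$$
By (S3), every continuous semialgebraic function on $\Omega$ is $O(\delta^{-C})$.

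**(A1)** There are an integer $q\ge1$, an analytic map $F_1$ on $\Omega$, and an analytic map $R$ on a neighborhood of $\{0\}\times\Omega\times\mathbb R^p$ such that, on this neighborhood and for $\tau>0$,
$$F(\tau^q\theta,a)=\tau^qF_1(\theta)+\tau^{2q}R(\tau,\theta,a). \tag{6}$$

Put $m(\theta,a)=R(0,\theta,a)$. Extend $F_1$ and $m$ to be positively homogeneous of degrees one and two, and let $J=F_1'$. We write $m_a$ for the derivative in $a$ and usually suppress the argument $a$. The other two conditions concern a single value of $a$.

**(A2)** For some $c>0$, on $\Omega$,
$$\|J\|,\ \|m\|,\ \|m_a\|\le1/c,\qquad \|m\|\ge c,\qquad \sigma_{\min}(J)\ge c\delta.$$

Define
$$g=J^{-1}m,\qquad t=1/\|g\|,\qquad f=tg,\qquad G=Jg'.$$
The map $g$ is the leading term of the Newton map, and $f$ is its action on directions. By (A2), $c^2\delta\le t\le c^{-2}$.

Let $\Pi$ be the orthogonal projection onto $m^\perp$, and set
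$$\hat G=\Pi G|_{\theta^\perp}:\theta^\perp\to m^\perp,\qquad \sigma=\min\{1,\sigma_{\min}(\hat G)\}.$$
Since $G\theta=2m$, we have $\hat G^Tw=G^Tw$ for $w\perp m$.

**(A3)** For some $c\in(0,1)$, the following hold whenever $\theta_-,\theta\in\Omega$, $\|\theta-f(\theta_-)\|\le c$, and $w\perp m(\theta)$ and $z\perp\theta$ are unit vectors.

(i) If $t(\theta)\|G(\theta)^Tw\|<c$, there is $b\in\mathbb R^p$ with $\|b\|\le1$ such that
$$m_a(\theta_-)b=0,\qquad w^Tm_a(\theta)b\ge c.$$

(ii) If $\|G(\theta)^Tw\|<c$, there is $b\in\mathbb R^p$ with $\|b\|\le1$ such that
$$m_a(\theta_-)b=m_a(\theta)b=0,\qquad w^T(m_ab)'(\theta)z\ge c.$$

The same statements hold for every $\theta\in\Omega$ when all mention of $\theta_-$ is deleted.

Condition (A3) says that a degenerate step can be perturbed without disturbing the step before it.

**Lemma 4.1** *Assume (A1), let $J$ be invertible on $\Omega$, and fix $a$. There are $\gamma,C>0$ such that, for $0<r<\delta(\theta)^C/C$, the Newton map is $C^1$ near $(r\theta,a)$ and*
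$$r^{-2}N(r\theta,a)-g(\theta,a)$$
*has norm at most $r^\gamma$, as do its first derivatives in $(\log r,\theta,a)$.*

**Proof.** By (6), at $x=\tau^q\theta$ the maps $F'(x)$ and $\tau^{-2q}(F'(x)x-F(x))$ are analytic in $(\tau,\theta,a)$. Their values at $\tau=0$ are $J$ and $m$. Since $N(x)=F'(x)^{-1}(F'(x)x-F(x))$, the assertion holds with $\gamma=1/(2q)$ on the compact set $\{\delta\ge u\}$ for all $r$ below some positive threshold. The largest such threshold not exceeding $1$ is a monotone semialgebraic function of $u$. Apply (S3). $\square$

**Theorem 4.2** *Assume (A1). For almost every $a$ satisfying (A2) and (A3), Newton's method for $F(\cdot,a)$ converges densely with order two at $0$. The sequences in Definition 1.1 may also be required to satisfy $\delta(x^k/\|x^k\|)\ge\|x^k\|^\eta$.*

**Proof.** *Step 1: a gradient inequality.* Restrict $a$ to a box. For $\varepsilon=2^{-i}$ put $x^0=\varepsilon y$ with $y\in[-1,1]^d$. Write $x^k=r_k\theta_k$ with $\theta_k\in\mathbb S$, and regard these as functions of $\xi=(a,y)$.

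Let $\varphi_k$ be either $\delta_k=\delta(\theta_k)$ or $\sigma_k=\sigma(\theta_k,a)$, on the semialgebraic set where it is defined. Put $h=\varphi_k^{1/101}$.

On a line parallel to a coordinate axis, a level set of $h$ is the projection of a set described by $O(k+1)$ polynomials of bounded degree. The variables are $x^0,\dots,x^k$ and the coordinate on the line. By (S4), the level set has at most $e^{C(k+1)^2}$ isolated points, uniformly in $\varepsilon$. Every point where the derivative of $h$ along the line is nonzero is isolated in its level set. Since $0\le h\le1$, the change of variables formula gives
$$\int\|\nabla h\|\,d\xi\le e^{C(k+1)^2}.$$

Fix a rational $\kappa>0$. By Markov's inequality, outside a set of $\xi$ of measure $O(\varepsilon^\kappa)$,
$$\|\nabla\varphi_k\|\le\varepsilon^{-\kappa}e^{C(k+1)^2}\varphi_k^{100/101}\quad\text{for all $k$ with }\varphi_k>0. \tag{7}$$
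We enlarge the exceptional set by the null sets of points at which, for some $k$,

- $\varphi_k$ is defined but is not $C^1$ on a neighborhood;
- the rank of $\hat G(\theta_k,a)$ is defined but is not locally constant;
- $\xi\mapsto\theta_k$ is a submersion and $\theta_k\in\Sigma$.

Now apply Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. For almost every $a$, every rational $\kappa>0$ and all large $i$, the exceptional $y$ have measure at most $\varepsilon^{\kappa/2}$.

*Step 2: the induction hypothesis.* Fix such an $a$ satisfying (A2) and (A3). Take $\eta\le1/40$ small, then $\kappa\le\eta/200$, then $\varepsilon$ small. Fix a nonexceptional $y$ with $1/2\le\|y\|\le1$. The constants below do not depend on $k,\eta,\varepsilon,y$. Put
$$T_k=\eta\,(1.95)^k\log(1/\varepsilon).$$
For a fixed $c'>0$ and small $\varepsilon$, inequality (7) yields
$$\varphi_k>0,\quad\|\nabla\varphi_k\|\ge c'e^{-uT_k}\quad\Longrightarrow\quad\varphi_k\ge e^{-1.01(u+0.01)T_k}. \tag{8}$$

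A dot denotes differentiation along a tangent vector $\dot\xi$. For $b\in\mathbb R^p$ and $u\perp\theta_k$, the *cost* of $(b,u)$ at step $k$ is the least $\|\dot\xi\|$ for which $\dot a=b$ and $\dot\theta_k=u$. It is infinite if there is no such vector. Let $\alpha_k$ be the largest cost with $\|b\|,\|u\|\le1$. Let $\beta_k$ be the largest cost with $\|b\|\le1$ and $u=0$.

We prove by induction that $x^k$ is defined, nonzero and $C^1$ near $\xi$, that $r_k\le r_{k-1}^2e^{T_{k-1}}$ for $k\ge1$, and that, for a large constant $C_1$,
$$\begin{gathered}\|\nabla(\log r_k,\theta_k)\|\le e^{C_1T_k},\qquad \alpha_k\le e^{T_k},\qquad \beta_k\le e^{0.72T_k},\\ \delta_k\ge e^{-0.54T_k},\qquad \sigma_k\ge e^{-0.39T_k}.\end{gathered} \tag{9}$$

For $k=0$ the first three quantities are bounded. Also $\delta_0>0$, and $\|\nabla\delta_0\|\ge1/2$ if $\delta_0<1$, so (8) bounds $\delta_0$. The bound for $\sigma_0$ follows from the argument of Step 6, with $\theta_-$ deleted and $\dot\xi=(b,0)$.

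*Step 3: the next iterate.* Assume the claim up to $k$. Since $\sum_j2^{-j-1}T_j=20\eta\log(1/\varepsilon)$, we have $r_j\le\varepsilon^{2^{j-1}}$ for $j\le k$.

Call a quantity *negligible* if it is at most $\varepsilon^{\gamma2^{k-2}}e^{CT_k}$. Only finitely many constants $C$ occur below. Hence, once $\eta$ is small, negligible quantities tend to zero with $\varepsilon$, uniformly in $k$.

For small $\eta$, Lemma 4.1 applies at $x^k$. It gives $0<r_{k+1}\le Cr_k^2/\delta_k\le r_k^2e^{T_k}$. It also gives
$$\|\nabla(\log r_{k+1},\theta_{k+1})\|\le C\delta_k^{-C}e^{C_1T_k}\le e^{C_1T_{k+1}}.$$
Furthermore $\theta_{k+1}-f(\theta_k)$ is negligible, and
$$\dot\theta_{k+1}=t(I-ff^T)J^{-1}\big(G\dot\theta_k+m_a\dot a\big)+\mathcal E_k\dot\xi, \tag{10}$$
where the coefficients are evaluated at $(\theta_k,a)$ and $\|\mathcal E_k\|$ is negligible.

*Step 4: the costs.* Given $b$ and $u\perp\theta_{k+1}$, choose $\dot\xi$ of least norm with
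$$\dot a=b,\qquad \dot\theta_k=\hat G^{-1}\Pi\,(t^{-1}Ju-m_ab).$$
Then $\|\dot\xi\|\le C\alpha_k\sigma_k^{-1}(\|b\|+\|u\|/\delta_k)$. The first term of (10) equals $(I-ff^T)u$. Hence $\|u-\dot\theta_{k+1}\|$ is a negligible multiple of $\|b\|+\|u\|$.

Repeat the construction on this residual, with $b=0$, and sum the resulting geometric series. We obtain
$$\alpha_{k+1}\le\frac{C\alpha_k}{\sigma_k\delta_k}\le Ce^{1.93T_k},\qquad \beta_{k+1}\le\frac{C\alpha_k}{\sigma_k}\le Ce^{1.39T_k}.$$
These imply the required bounds, because $1.93<1.95$ and $1.39<0.72\cdot1.95$.

*Step 5: the distance to $\Sigma$.* Since $\alpha_{k+1}$ is finite, $\theta_{k+1}$ is a submersion, so $\delta_{k+1}>0$. Suppose $\delta_{k+1}<1$. Let $v$ be the unit tangent vector at $\theta_{k+1}$ pointing toward a nearest point of $\Sigma$. The distance to that fixed point majorizes $\delta_{k+1}$, with equality at $\xi$. The two functions therefore have the same gradient, and
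$$\|\nabla\delta_{k+1}\|\,\|\dot\xi\|\ge\tfrac12|v^T\dot\theta_{k+1}|.$$

The vector $\bar w=J^{-T}(I-ff^T)v$ is orthogonal to $m$ and has norm at least $c'$. Put $w=\bar w/\|\bar w\|$. By (10),
$$v^T\dot\theta_{k+1}=t\|\bar w\|\,w^T(G\dot\theta_k+m_a\dot a)+v^T\mathcal E_k\dot\xi.$$

If $t\|G^Tw\|\ge c$, take $\dot a=0$ and $\dot\theta_k=G^Tw/\|G^Tw\|$, at cost at most $\alpha_k$. This gives $\|\nabla\delta_{k+1}\|\ge c'/\alpha_k$.

Otherwise take $b$ from (A3)(i) for the pair $(\theta_{k-1},\theta_k)$. Choose $\dot a=b$ and $\dot\theta_{k-1}=0$, at cost at most $\beta_{k-1}$. By (10) at the preceding step, $\dot\theta_k$ is negligible, and so is $G\dot\theta_k$. Hence $\|\nabla\delta_{k+1}\|\ge c'\delta_k/\beta_{k-1}$. For $k=0$, use $\dot\xi=(b,0)$ and $\beta_{-1}=1$.

Since $0.54+0.72/1.95<1$, both cases give $\|\nabla\delta_{k+1}\|\ge c'e^{-T_k}$. Now (8) gives the required bound, because $1.01(1/1.95+0.01)<0.54$.

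*Step 6: the least singular value.* Suppose $\sigma_{k+1}<c$, since otherwise there is nothing to prove. Let $w,z$ be corresponding left and right unit singular vectors of $\hat G(\theta_{k+1})$. Take $b$ from (A3)(ii) for the pair $(\theta_k,\theta_{k+1})$. Choose $\dot a=b$ and $\dot\theta_k=0$, at cost at most $\beta_k$. By (10), $\dot\theta_{k+1}$ is negligible.

At the fixed point $\theta_{k+1}$, the variation $b$ leaves $m$ and $g$ unchanged to first order. Since $Gz=m'z-(J'z)g$, it changes $G$ by $(m_ab)'$. Write $\hat G$ in orthonormal bases depending smoothly on $\theta$ and $m$. Its derivative in $\theta$ is $O(\delta_{k+1}^{-C})$, so by Step 5 the contribution of $\dot\theta_{k+1}$ is negligible. Hence the derivative of $w^T\hat Gz$ along $\dot\xi$ is at least $c/2$.

If $\sigma_{k+1}$ were zero, local constancy of the rank would force this derivative to vanish. So $\sigma_{k+1}>0$. The function $\|\hat Gz\|$ majorizes $\sigma_{k+1}$, with equality at $\xi$, and therefore $\dot\sigma_{k+1}\ge c/2$. Thus $\|\nabla\sigma_{k+1}\|\ge c/(2\beta_k)$. Now (8) gives the required bound, because $1.01(0.72/1.95+0.01)<0.39$. This completes the induction.

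Finally, $r_k\le\varepsilon^{2^{k-1}}$ implies $e^{T_k}\le r_k^{-2\eta(0.975)^k}$. This proves (3) and the bound on $\delta_k$, with $2\eta$ in place of $\eta$. Summing the exceptional measures over the dyadic shells proves the theorem. $\square$

### 4.2 Strongly Semismooth Equations

The criterion is easy to check when the quadratic term can be varied freely.

**Proposition 4.3** *Assume (A1) with $\Sigma=-\Sigma$, where the parameter is an arbitrary homogeneous quadratic map $B$ from $\mathbb R^d$ to a Euclidean space. Suppose that*
$$m(\theta,B)=m_0(\theta)+E(\theta)B(\theta),\qquad EE^T=I.$$
*Suppose also that $J$ and $m_0$ are bounded, $\|J(\theta)\theta\|\ge c$, and $\sigma_{\min}(J)\ge c\delta$. Then (A2) and (A3) hold for almost every $B$.*

**Proof.** Let $\mathcal G$ be the closure of the graph of $(J,m_0,E)$ over $\Omega$. It is compact of dimension $d-1$, and its part over $\Sigma$ has dimension at most $d-2$. At each point of $\mathcal G$, the map $B\mapsto m$ is an affine surjection.

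By (S2), for almost every $B$ we have $m\ne0$ on $\mathcal G$, which gives (A2). Likewise, $m$ is not parallel to $J\theta$ at any point over $\Sigma$.

At $\theta\in\Omega$, parallelism imposes $d-1$ conditions on $B$. Add to $B$ a map $x\mapsto(\theta^Tx)Vx$, where $V$ is linear and $V\theta=0$. This leaves $m(\pm\theta)$ unchanged, and it can alter either of $G(\theta)$ and $G(-\theta)$ arbitrarily on $\theta^\perp$. Hence $\sigma(\theta)\sigma(-\theta)=0$ imposes a further condition. So, for almost every $B$, parallelism at a point of $\mathcal G$ implies $\pm\theta\in\Omega$ and $\sigma(\pm\theta)>0$.

Now $J(\theta_-)f(\theta_-)=t(\theta_-)m(\theta_-)$. By compactness of $\mathcal G$, there is therefore $c_0>0$ such that $t(\theta)\sigma(\theta)\ge c_0$ whenever $\theta$ is within $c_0$ of both $f(\theta_-)$ and $\{\pm\theta_-\}$. For such pairs (A3) is vacuous when $c$ is small.

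For the remaining pairs, choose a linear form $\ell$ of bounded norm with $\ell(\theta_-)=0$ and $\ell(\theta)=1$. After normalization, the quadratic maps
$$b(x)=\ell(x)^2E(\theta)^Tw,\qquad b(x)=\ell(x)(z^Tx)E(\theta)^Tw$$
satisfy (i) and (ii), respectively. If $\theta_-$ is absent, take $\ell(x)=\theta^Tx$. $\square$

**Theorem 4.4** *Let $F:\mathbb R^d\to\mathbb R^d$ be semialgebraic, locally Lipschitz, and strongly semismooth at $0$, with $F(0)=0$. For almost every matrix $V$ and homogeneous quadratic map $B$, Newton's method for*
$$F(x)+Vx+B(x)=0$$
*converges densely with order two at $0$.*

**Proof.** By (S5), $F(\tau^q\theta)=\sum_j\tau^j\phi_j(\theta)$ for $\theta\notin\Sigma_0$. Lipschitz continuity removes the terms with $j<q$. Moreover,
$$F'(x)x-F(x)=\sum_j(j/q-1)\tau^j\phi_j(\theta).$$
Thus (5) removes the terms with $q<j<2q$ and shows that $m_0=\phi_{2q}$ is bounded. The coefficient $\phi_q$ is the directional derivative of $F$ at $0$. It is Lipschitz, so its Jacobian $J_0$ is bounded. Hence (A1) holds with $J=J_0+V$ and $m=m_0+B$.

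Apply (S6) to the closure of the graph of $J_0$ over $\mathbb S\setminus\Sigma_0$. On the resulting manifold, $\theta$ and $J_0$ are smooth functions. By Sard's theorem, $J_0+V$ is transversal to all rank strata for almost every $V$. Lemma 2.1 then gives $\sigma_{\min}(J)\ge c\delta$, where $\Sigma$ is the union of the semialgebraic sets $\pm\Sigma_0$ and $\pm\Sigma_1$.

By (S2), for almost every $V$ the continuous map $\phi_q(\theta)+V\theta$ has no zero on $\mathbb S$. Therefore $\|J(\theta)\theta\|\ge c$. Apply Proposition 4.3 and Theorem 4.2. $\square$

## 5 Newton's Method for Inverse Eigenvalue Problems

After a translation and an orthogonal similarity, we may assume that $x^*=0$ and $A(0)=\Lambda:=\operatorname{Diag}\lambda^*$. Write $i\sim j$ if $\lambda_i^*=\lambda_j^*$, and partition matrices into blocks accordingly. Split the linear part of $A$ as $L+K$, where $Lx$ is block diagonal and $Kx$ has zero diagonal blocks.

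Let $\mathcal U$ be the group of block diagonal orthogonal matrices. It has dimension $s$. We call $U\in\mathcal U$ a *frame at* $\theta$ if $U^T(L\theta)U$ is diagonal. When $U$ is understood, we write $\tilde X=U^TXU$.

For $O$ with zero diagonal blocks, let $M(O)$ be the block diagonal matrix with entries
$$M(O)_{ij}=\sum_{k\not\sim i}\frac{O_{ik}O_{jk}}{\lambda_i^*-\lambda_k^*},\qquad i\sim j.$$
The map $M$ commutes with conjugation by $\mathcal U$. Put
$$J(U)x=\operatorname{diag}\widetilde{Lx},\qquad m(U,O)=\operatorname{diag}M(\tilde O).$$

Let $A$ be polynomial with quadratic part $B$. Suppose that each block of $L\theta$ has distinct eigenvalues, and let $U$ be a frame listing them in decreasing order. Analytic perturbation theory [11, Chapter II] gives
$$F(r\theta)=rJ(U)\theta+r^2\big(m(U,K\theta)+\operatorname{diag}\widetilde{B(\theta)}\big)+O(r^3),\qquad r>0. \tag{11}$$
The expansion is analytic in $r$, $\theta$ and the coefficients of $A$. Indeed, in an analytic orthonormal basis of a spectral subspace, $(A(r\theta)-\lambda_i^*I)/r$ is analytic and has distinct eigenvalues at $r=0$.

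Thus (A1) holds with $J(\theta)=J(U)$, for either $K$ or $B$ as the parameter. Strong semismoothness [16] also gives, uniformly on the sphere,
$$F(r\theta)=rF_1(\theta)+O(r^2), \tag{12}$$
where $F_1(\theta)$ lists the eigenvalues of the blocks of $L\theta$. In particular $\|F_1(\theta)\|=\|L\theta\|$, so the solution is isolated when $L$ is injective.

We shall also use a *trace-free version* of this setting. There $x\in\mathbb R^{n-1}$, the matrices $Lx$ have trace zero, and $A$ is affine. Then $F$ takes values in $\mathbb R^n_0=\{w:\sum w_i=0\}$, and $d=n-1$.

**Lemma 5.1** *In either version, let $\Sigma$ consist of those $\theta$ for which a block of $L\theta$ has a multiple eigenvalue, or $J(U)$ is singular for some frame at $\theta$. For almost every $L$, the set $\Sigma=-\Sigma$ is closed, semialgebraic and null, and $\sigma_{\min}(J)\ge c\delta$.*

**Proof.** The triples $(L,\theta,U)$ with $U$ a frame at $\theta$ form a manifold, since the frame condition consists of $s$ independent linear equations in $L$. On this manifold $J(U)$ is a submersion, because we may add to $L$ any admissible linear map whose values are diagonal in the frame $U$.

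By Sard's theorem, for almost every $L$ the pairs $(\theta,U)$ form a compact manifold of dimension $d-1$ on which $J$ is transversal to all rank strata. Apply Lemma 2.1. Finally, for almost every $L$ the discriminants of the blocks of $L\theta$ are nonzero polynomials. $\square$

The eigenvalue gaps within the blocks of $L\theta$ are at least $c\delta^C$. By (12) and the last assertion of Theorem 4.2, the matrices $A(x^k)$ along the sequences constructed there have distinct eigenvalues when $\eta$ is small. The iteration is then exactly Algorithm 5.2 of [16].

### 5.1 Polynomial Families

**Theorem 5.2** *Let $\lambda^*$ be arbitrary, and let*
$$A(x)=\Lambda+\sum_{j=1}^nx_jA_j+B(x)+H(x),$$
*where $B$ is homogeneous quadratic and $H$ is any fixed polynomial with $H(x)=O(\|x\|^3)$. For almost every $(A_1,\dots,A_n,B)$, Newton's method converges densely with order two at $0$.*

**Proof.** Almost every $L$ is injective and satisfies Lemma 5.1. By (11), the hypotheses of Proposition 4.3 hold with $m_0=m(U,K\theta)$ and $E(\theta)X=\operatorname{diag}\tilde X$. Apply Theorem 4.2. $\square$

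### 5.2 Affine Families

For affine $A$, the second-order term is no longer free, and we use $K$ as the parameter. We first work in the trace-free version, with $s\ge1$ and $\nu\le n-4$. By (4),
$$n-n_p\ge s+3\ \text{ for all }p,\qquad s\le n-5. \tag{13}$$

For $w\in\mathbb R^n$, let $Y=Y(U,O,w)$ have zero diagonal blocks and entries
$$\tilde Y_{ij}=\frac{w_i-w_j}{\lambda_i^*-\lambda_j^*}\,\tilde O_{ij},\qquad i\not\sim j.$$
This is the gradient of $w^Tm(U,O)$ with respect to $O$. If all these $\tilde O_{ij}$ are nonzero, then $Y=0$ only for constant $w$. In that case $O\mapsto m(U,O)$ is a submersion into $\mathbb R^n_0$.

Differentiating $Jg=m$ shows that $G^Tw$ is the gradient in $\theta$ of $\langle W,M(K\theta)-Lg\rangle$, where $W=U(\operatorname{Diag}w)U^T$ and $g$ is held fixed. Put $\mu=J(U)\theta$. In the frame $U$, the derivative of $W$ along $u$ has entries $(w_i-w_j)(\widetilde{Lu})_{ij}/(\mu_i-\mu_j)$ for $i\sim j$, $i\ne j$. Hence
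$$G^Tw=K^*Y(U,K\theta,w)+L^*Z,\qquad \tilde Z_{ij}=\frac{w_i-w_j}{\mu_i-\mu_j}\big(M(\widetilde{K\theta})-\widetilde{Lg}\big)_{ij}. \tag{14}$$
Here $K^*$ and $L^*$ are adjoints. The formula for $\tilde Z_{ij}$ applies when $i\sim j$ and $i\ne j$, and all other entries of $\tilde Z$ vanish.

**Lemma 5.3** *The set of $U\in\mathcal U$ for which the map $\mu\mapsto\operatorname{diag}(U(\operatorname{Diag}\mu)U^T)$ has a kernel of dimension at least $j$ has dimension at most $s-j$.*

**Proof.** Put $X=U(\operatorname{Diag}\mu)U^T$. It suffices to show that $\{(U,\mu):\operatorname{diag}X=0\}$ has dimension at most $s$. We may treat one block at a time, say of size $k$.

Fix the pattern of coincidences in $\mu$, with $\rho$ distinct values. The pairs $(U,\mu)$ then form a manifold of dimension $k(k-1)/2+\rho$. A vector $w$ annihilates the derivative of $\operatorname{diag}X$ exactly when $\operatorname{Diag}w$ commutes with $X$ and is orthogonal to its $\rho$ spectral projectors.

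All these matrices $\operatorname{Diag}w$ and the projectors commute, so they can be diagonalized simultaneously. Hence such $w$ form a space of dimension at most $k-\rho$. The derivative therefore has rank at least $\rho$ everywhere, which proves the claim. $\square$

**Lemma 5.4** *For almost every $(L,K)$ the following hold. Throughout, $U$ is a frame at $\theta\in\mathbb S$, and $U_-$ is a frame at $\theta_-\in\mathbb S$.*

(a) *If $J(U)\theta=\tau m(U,K\theta)$ for a real $\tau$, then $\pm\theta\in\Omega$ and $\sigma(\pm\theta)>0$.*

(b) *Suppose $J(U)\theta_+=\tau m(U,K\theta)$ for a unit vector $\theta_+\ne\pm\theta$. Then there is no nonempty proper index set $I$ such that $(\widetilde{K\theta}+\widetilde{L\theta_+})_{ij}=0$ for all $i\in I$, $j\notin I$.*

(c) *Suppose $\theta\ne\pm\theta_-$ and $J(U_-)\theta=\tau m(U_-,K\theta_-)$. Let $w\in\mathbb R^n_0$ be a unit vector with $Y=Y(U,K\theta,w)\ne0$. Let $Z$ be block diagonal, with $\operatorname{diag}\tilde Z=0$ and $K^*Y+L^*Z=0$. Then there are no vector $v$ and partition $\Gamma$ of the indices such that, for all $i\not\sim j$,*
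$$\begin{aligned}\big(U_-^T(K\theta_-)U_-\big)_{ij}&=0&&\text{if $\Gamma$ separates $i$ and $j$},\\ \big(U_-^T[Y-Y(U_-,K\theta_-,v)]U_-\big)_{ij}&=0&&\text{otherwise}.\end{aligned} \tag{15}$$

**Proof.** (a) The hypothesis says that $L\theta=\tau U\operatorname{Diag}(m(U,K\theta))U^T$. It is invariant under $(\theta,\tau)\mapsto(-\theta,-\tau)$, so we need only consider $\theta$.

For fixed $(\theta,U)$, its solutions are freely parametrized by $\tau$, $K$ and $L|_{\theta^\perp}$. Hence all solutions $(L,K,\theta,U,\tau)$ form a set whose dimension equals that of the space of pairs $(L,K)$. It suffices to show that the conclusion holds for generic values of these free parameters.

For $\tau\ne0$ and generic $K\theta$, the blocks of $L\theta$ have distinct eigenvalues and $J(U)\theta\ne0$. For generic $L|_{\theta^\perp}$, the matrix $J(U)$ is then invertible. Finally, $m(U,\cdot)$ is a submersion at a generic $K\theta$. By (14), varying $K|_{\theta^\perp}$ varies $G|_{\theta^\perp}$ arbitrarily, so generically $\sigma(\theta)>0$.

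(b) The variables $(\theta,\theta_+,U,\tau)$ have dimension $2d+s-1$. The frame condition imposes $s$ equations on $L\theta$. The equation for $\theta_+$ prescribes the $d$ independent diagonal entries of $\widetilde{L\theta_+}$. The set $I$ prescribes $|I|(n-|I|)\ge d$ off-diagonal entries of $\widetilde{K\theta}$ and $\widetilde{L\theta_+}$. The total codimension is at least $2d+s$, so (S2) applies.

(c) We may take $v_1=0$. Let $\pi$ be the partition into level sets of $w$, with $\rho\ge2$ parts. Let $\pi'$ be the common refinement of $\Gamma$ and the partition into level sets of $v$, with $\rho'$ parts. There are finitely many possibilities, so we fix $\Gamma,\pi,\pi'$. Let $e(\pi)$ count the unordered pairs $i\not\sim j$ separated by $\pi$.

For fixed $U_-,U,w,v$, system (15) is linear in $(K\theta_-,K\theta)$. We claim that its rank is at least $e=\max\{e(\pi),e(\pi')\}$.

First, the equation for a pair separated by $\pi'$ contains the corresponding entry of $U_-^T(K\theta_-)U_-$ with a nonzero coefficient. No other equation contains that entry. So the rank is at least $e(\pi')$.

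Second, suppose there are $e_0$ equations of the first kind in (15). The map $K\theta\mapsto Y$ has rank $e(\pi)$, so the equations of the second kind have rank at least $e(\pi)-e_0$. They do not involve the $e_0$ entries in the equations of the first kind. So the rank is at least $e(\pi)$, and the claim follows.

Next, every partition $\pi$ with $\rho\ge2$ parts satisfies
$$e(\pi)>s+2\rho-2. \tag{16}$$
For two parts, one of which is a singleton, this is the first inequality in (13). For two larger parts, $e(\pi)\ge2(n-2)-s>s+2$. For $\rho\ge3$, we have $e(\pi)\ge(\rho-1)(n-\rho/2)-s$, so it suffices to have
$$(\rho-1)(n-2-\rho/2)>2s.$$
The left side is concave in $\rho$. Its values at $\rho=3$ and $\rho=n$ are $2n-7$ and $(n-1)(n-4)/2$, and both exceed $2s$ by (13). Applying (16) to whichever of $\pi,\pi'$ has more parts gives $e>s+\rho+\rho'-2$.

Finally, fix the dimension $j$ of the kernel in Lemma 5.3 for $U_-^TU$. The auxiliary variables $(\theta_-,\theta,U_-,U,\tau,Z,w,v)$ have dimension at most
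$$(2d-2)+(2s-j)+1+s+(\rho-2)+(\rho'-1).$$
Once they are fixed, the data satisfy, in turn:

- at least $e$ conditions on $(K\theta_-,K\theta)$, from (15);
- $s$ conditions on $L\theta_-$, from its frame;
- at least $s+d-j$ conditions on $L\theta$, from its frame and the equation for $J(U_-)\theta$;
- $d-2$ conditions on the restriction of $K$ to $\{\theta_-,\theta\}^\perp$, from $K^*Y+L^*Z=0$ and $Y\ne0$.

The total codimension exceeds the dimension of the auxiliary variables by at least $e-(s+\rho+\rho'-2)>0$. Apply (S2). $\square$

We can now prove the main result on affine problems.

**Theorem 5.5** *Let $x^*\in\mathbb R^n$, and let $A^*\in\mathcal S$ have eigenvalues $\lambda^*$ with $\nu\le n-4$. For almost every $(A_1,\dots,A_n)\in\mathcal S^n$, Newton's method for the IEP with*
$$A(x)=A^*+\sum_{j=1}^n(x_j-x_j^*)A_j$$
*converges densely with order two at $x^*$.*

**Proof.** If $s=0$, then $F'(x^*)$ exists and is generically invertible, and the result is classical. Let $s\ge1$. Steps 1 and 2 concern the trace-free version.

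*Step 1: condition (A2).* For almost every $(L,K)$, Lemmas 5.1 and 5.4 hold and $K$ is injective. The block diagonal matrices whose blocks all have trace zero form a space of dimension $\nu\le d$. We may therefore also assume that $L^*$ is injective on this space. The identity
$$\sum_i\lambda_i^*\,m_i(U,O)=\tfrac12\|O\|_F^2$$
bounds $\|m\|$ from below. This gives (A2).

*Step 2: condition (A3).* Suppose that (A3) fails, and take a sequence of violations with $c\to0$. Since $t$ is bounded, $tG^Tw\to0$ along the sequence. Pass to a subsequence on which $\theta$, its ordered frame $U$, $w$, $t$ and $\theta_+=f(\theta)$ converge. If predecessors are present, let $\theta_-$, $U_-$ and $t_-=t(\theta_-)$ converge too. The limits satisfy
$$J(U)\theta_+=t\,m(U,K\theta),\qquad J(U_-)\theta=t_-m(U_-,K\theta_-).$$
If $\theta_+=\pm\theta$ or $\theta=\pm\theta_-$ in the limit, Lemma 5.4(a) gives $\theta\in\Omega$ and $\sigma(\theta)>0$. This contradicts $tG^Tw\to0$. So neither coincidence occurs.

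We claim that $Y=Y(U,K\theta,w)$ has a nonzero limit. Otherwise (14) and the injectivity of $L^*$ give $tZ\to0$. In the limit, therefore,
$$(w_i-w_j)\big(tM(\widetilde{K\theta})-\widetilde{L\theta_+}\big)_{ij}=0,\qquad i\sim j.$$
Let $I$ be a level set of the nonconstant vector $w$. Since $Y=0$, the entries of $\widetilde{K\theta}$ between $I$ and its complement vanish. By the definition of $M$, so do those of $M(\widetilde{K\theta})$. The display shows that those of $\widetilde{L\theta_+}$ vanish too. This contradicts Lemma 5.4(b) and proves the claim.

Choose linear forms $\ell$ of bounded norm with $\ell(\theta)=1$ and, if $\theta_-$ is present, $\ell(\theta_-)=0$. After normalization, the variation $b(x)=\ell(x)Y$ of $K$ satisfies (A3)(i) with a fixed constant. Hence the violations eventually concern (ii), and $G^Tw\to0$.

Let $\mathcal Y=\{Y(U_-,K\theta_-,v):v\in\mathbb R^n\}$, with $\mathcal Y=\{0\}$ if there is no predecessor. For a unit matrix $X\perp\mathcal Y$ with zero diagonal blocks, the variation $b(x)=(z^Tx)X$ satisfies
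$$m_a(\theta_-)b=m_a(\theta)b=0,\qquad w^T(m_ab)'(\theta)z=\langle Y,X\rangle.$$
The failure of (ii) therefore forces $\operatorname{dist}(Y,\mathcal Y)\to0$. In particular, predecessors are present. Moreover, the limit of $Y$ is also the limit of $Y(U_-,K\theta_-,v)$ for a possibly unbounded sequence of vectors $v$.

Let $\Gamma$ be the partition into connected components of the graph of nonzero entries of the limit of $U_-^T(K\theta_-)U_-$. The differences $v_i-v_j$ converge along each edge, and hence within each component. Thus the limits satisfy (15) for some finite $v$.

By (14), the matrices $Z$ are bounded, and any limit satisfies $K^*Y+L^*Z=0$. This contradicts Lemma 5.4(c). Hence (A3) holds, and Theorem 4.2 proves the trace-free version of the theorem.

*Step 3: the first iterate.* Return to $n$ parameters. For almost all data, $\sum_iF_i(x)=\operatorname{tr}Lx$ is a nonzero linear function. Every Newton step lands in its kernel $\mathcal H$. On $\mathcal H\cap S$, the iteration coincides with Newton's method for $F:\mathcal H\to\mathbb R^n_0$.

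The traces and the trace-free parts of the $A_j$ are independent coordinates, so Steps 1 and 2 apply to this restriction for almost all data. Its iterates lie in $S$, by the remark after Lemma 5.1. We use the result with $0.975\eta$ in place of $\eta$, and let $\kappa$ be the corresponding exponent. It remains to show that the first step seldom lands in the exceptional subset of $\mathcal H$.

For the full problem, $g$ maps into $\mathcal H$. Fix $\theta\in\Omega$. As in Lemma 5.4(a), for generic $K\theta$ the map $G|_{\theta^\perp}:\theta^\perp\to\mathbb R^n_0$ can be varied arbitrarily through $K|_{\theta^\perp}$. By Fubini's theorem, for almost all data $g'$ has rank $n-1$ almost everywhere.

Let $\zeta\in(0,\eta)$ be small, and put $\Phi(y)=\varepsilon^{-2}N(\varepsilon y)$ for $1/2\le\|y\|\le1$. By Lemma 4.1 and (S3), there is $\kappa'>0$ such that the following holds outside a set of measure $O(\varepsilon^{\kappa'})$: the map $\Phi$ is $C^1$, $\|\Phi\|\le\varepsilon^{-\zeta}$, and some minor of $\Phi'$ of order $n-1$ has modulus at least $\varepsilon^\zeta$. In particular, (3) holds for $k=0$.

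For each minor, fix the remaining coordinate of $y$. By (S4), a point then has a bounded number of regular preimages, uniformly in $\varepsilon$. The change of variables formula bounds the measure of those $y$ that reach the exceptional set by
$$C\varepsilon^{-\zeta}\varepsilon^{-2(n-1)}\varepsilon^{(2-\zeta)(n-1+\kappa)}=C\varepsilon^{2\kappa-\zeta(n+\kappa)}.$$
The exponent is positive for small $\zeta$. Summation over dyadic shells completes the proof. $\square$

### 5.3 Failure of Q-Quadratic Convergence

The last result shows that (3) cannot be replaced by a bound $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$, even with $C$ depending on $x^0$.

**Theorem 5.6** *Let $n\ge8$ and $\lambda_1^*=\lambda_2^*>\lambda_3^*=\lambda_4^*>\lambda_5^*>\dots>\lambda_n^*$. There is a nonempty open set of affine data $(A_1,\dots,A_n)$ such that, for almost all data in it, a set of starting points of positive lower density at $x^*$ generates sequences satisfying (3) and*
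$$\|F'(x^k)^{-1}\|\to\infty,\qquad \frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^2}\to\infty.$$

**Proof.** Put $D(p,q)=\begin{bmatrix}p&q\\q&-p\end{bmatrix}$. Let $Lx$ have the diagonal blocks
$$x_3I+D(x_1,x_2),\quad x_4I+D(x_1,2x_2),\quad x_5,\ \dots,\ x_n.$$
In each of the first two block rows of $Kx$, let column 5 be a multiple of $x_1(1,0)^T$ and column 6 a multiple of $x_2(1,1)^T$. Apart from the symmetric entries, let all other entries be zero. Choose the four multiples so that the first two blocks of $M(Kx)$ have trace-free parts $D(x_1^2,x_2^2)$ and $D(4x_1^2,x_2^2/2)$.

The equation $Jg=m$ gives $(g_3,\dots,g_n)=h(\theta_1,\theta_2)$ for a quadratic map $h$, together with
$$\theta_1g_1+\theta_2g_2=\theta_1^3+\theta_2^3,\qquad \theta_1g_1+4\theta_2g_2=4\theta_1^3+\theta_2^3.$$
Near the coordinate vectors $\pm e_1,\pm e_2$, the vector $\operatorname{adj}(J)m$ is therefore a nonvanishing multiple of
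$$\big(\theta_2^4,\ \theta_1^4,\ \theta_1\theta_2h(\theta_1,\theta_2)\big).$$
The induced smooth map on lines exchanges $\mathbb Re_1$ and $\mathbb Re_2$. Its second iterate has zero derivative there.

This cycle persists for nearby data and stays singular. Indeed, the $n-2$ block traces of $Lx$ vanish on a plane. On that plane, the inner products of the two blocks of size two define two positive definite forms. Their generalized eigenvalues are close to $1$ and $4$. So there are unit vectors $v_1,v_2$, close to $e_1,e_2$, that are orthogonal for both forms.

It follows that $J(v_1)v_2=J(v_2)v_1=0$. Since $\operatorname{adj}(J)m\ne0$ at these points, that vector spans the kernel of $J$. Hence the lines $\mathbb Rv_1,\mathbb Rv_2$ form a cycle on which $\det J=0$. By continuity the cycle is attracting.

Near the cycle, (11) gives
$$x^{k+1}=r_k^2\,\frac{\operatorname{adj}(J)m(\theta_k)+O(r_k)}{\det F'(x^k)},\qquad \det F'(x^k)=\det J(\theta_k)+O(r_k).$$
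Suppose that $x^0$ is small, lies in a narrow cone about $v_1$, and generates a sequence satisfying (3). The errors $O(r_k)$ are uniformly small and tend to zero, so the lines $\mathbb Rx^k$ tend to the cycle. Then $\det F'(x^k)\to0$, and both limits follow. Since $\nu=4\le n-4$, Theorem 5.5 shows that such starting points have positive lower density for almost all of these data. $\square$

The generalized IEP of [7] contains the affine IEP. Hence the boundedness hypotheses in [16, Theorems 5.5 and 5.7] cannot be dropped from their Q-quadratic conclusions, even after a set of starting points of density zero is discarded.

## 6 Summary and Possible Future Research Topics

At a multiple eigenvalue, the Newton matrices are generically singular arbitrarily close to the solution, and the iterates can be attracted to the singular directions. For almost all data in the classes considered, the unmodified method still converges with order two from a set of starting points of density one.

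Three questions remain open. First, we have not treated affine families with $\nu>n-4$, or the affine pencils of [7]. Second, structured families such as additive and Toeplitz problems form null sets of data, so (A3) would have to be checked within each of them. Third, the inverse iteration and Cayley transform methods of [9, 15] carry approximate eigenvectors from step to step, and would require a version of Theorem 4.2 on a larger state space.
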